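\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2cm]{geometry}

\newcommand{\X}{\mathbb X}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\St}{\mathcal S}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Asymptotic acceleration of the inexact Newton method\\ for a norm inequality by random residuals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The inexact Newton method for cone inclusions is applied to the inequality $\|G(x)\|\le 0$, where $G$ is a $C^1$ mapping from a Hilbert space to $\R^m$. Let $\kappa$ be the condition number of $G'G'^*$ at a zero where $G'$ is onto. Even for affine $G$, exact steps can require on the order of $\kappa$ iterations per digit. We prove that if the relative residuals are independent and uniform on $[-1,1]$, then, almost surely on the event of convergence to such a zero, the $R$-linear factor is at most $\exp(-c/\sqrt\kappa)$, with an absolute constant $c>0$. The same holds for a suitable law of the residuals within any prescribed tolerance $\theta\in(0,1)$, with $c$ depending only on $\theta$. For uniform residuals, affine $G$, large $\kappa$ and a generic starting point, the factor depends only on $\kappa$, and the order $1/\sqrt\kappa$ is exact. As an application, the randomly relaxed steepest descent method of Raydan and Svaiter attains the order of the Chebyshev rate on every strictly convex quadratic in finite dimension. All these rates are asymptotic.\\

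\noindent{\bf Keywords:} Inclusion problems, inexact Newton method, random relaxation, acceleration, Akaike's theorem.
\end{abstract}

\section{Introduction}\label{sec:int}
This paper concerns the effect of inexact steps on Newton's method for the inclusion
\begin{equation}\label{eq:inc}
F(x)\in C,
\end{equation}
where $C$ is a closed convex cone. Robinson \cite{Robinson} proposed to take the shortest step that solves the linearized inclusion. Following the treatment of equations in \cite{DES,FSv}, Ferreira and Silva \cite{FS} allowed a residual $r_k$:
\begin{equation}\label{eq:inm}
x_{k+1}=x_k+d_k,\qquad d_k\in\argmin_d\{\|d\|~:~F(x_k)+F'(x_k)d+r_k\in C\},\qquad k=0,1,\ldots .
\end{equation}
Under Robinson's surjectivity condition and a majorant condition, they proved convergence whenever the relative size of $r_k$ stays below an explicit tolerance $\theta$. In that theory the residual is a cost, since it turns quadratic convergence into linear convergence. We show that on a basic degenerate problem the opposite happens: random residuals improve the order of the rate.

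The problem is \eqref{eq:inc} with
\begin{equation}\label{eq:norm}
F(x)=\|G(x)\|,\qquad C=(-\infty,0],
\end{equation}
where $G:\Omega\to\R^m$ is continuously differentiable on an open subset of a real Hilbert space $\X$. There is no strictly feasible point, and the theory of \cite{Robinson,FS} does not apply. The iteration still makes sense, and the residual condition of \cite{FS} reads $|r_k|\le\theta F(x_k)$. Writing $r_k=(\omega_k-1)F(x_k)$, we obtain, for $\theta\le1$,
\begin{equation}\label{eq:it}
x_{k+1}=x_k-\omega_k\,\frac{\|G(x_k)\|^2}{\|G'(x_k)^*G(x_k)\|^2}\,G'(x_k)^*G(x_k),\qquad |\omega_k-1|\le\theta .
\end{equation}
This is a relaxed Polyak step \cite{Polyak}, and it requires no linear solve. We call $x_*$ a \emph{regular zero} if $G(x_*)=0$ and $G'(x_*)$ is onto, and we write $\kappa=\kappa(x_*)$ for the condition number of $G'(x_*)G'(x_*)^*$.

For affine $G$, the vectors $G(x_k)$ obey the same recursion as the gradients in relaxed steepest descent on a quadratic. With exact steps, Akaike \cite{Akaike} showed that this recursion settles into a zigzag between the two extreme eigenspaces; see also \cite{Forsythe,PWZ}. Its worst-case factor is $(\kappa-1)/(\kappa+1)$. Raydan and Svaiter \cite{RS} drew $\omega_k$ uniformly from $[0,2]$ and observed much faster convergence. The irregular behavior of such fast gradient methods is studied numerically in \cite{DA}. The Chebyshev factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ is known to be attainable asymptotically when the reciprocal step sizes follow the arcsine law on the spectral interval \cite{PZ,Kalousek,AP}. Those methods know or estimate the extreme eigenvalues. We know of no earlier proof that random relaxation, which uses neither spectral bounds nor memory, improves the order $1/\kappa$.

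We prove the following for independent, identically distributed $\omega_k$.
\begin{itemize}
\item If the law of $\omega_k$ satisfies three conditions that do not involve $G$, then, almost surely on the event of convergence to a regular zero, the $R$-linear factor is at most $\exp(-c/\sqrt\kappa)$. The constant depends only on the law (Theorem~\ref{th:main}).
\item The conditions hold for the uniform law on $[0,2]$ (Theorem~\ref{th:unif}). For every $\theta\in(0,1)$ they also hold for some law on $[1-\theta,1+\theta]$ (Theorem~\ref{th:small}).
\item For the uniform law, affine $G$, large $\kappa$ and a generic starting point, the factor depends only on $\kappa$ and equals $\exp(-(c_*+o(1))/\sqrt\kappa)$ with $c_*>0$ (Theorem~\ref{th:exact}).
\end{itemize}

The mechanism is easiest to see when there are two eigenvalues. With frequency of order $1/\sqrt\kappa$, a random step almost annihilates the component of the large eigenvalue. The next step is then very long and, on average, reduces the other component by a constant factor. With many eigenvalues, one step cannot annihilate all the fast components. The main work is to prove that, for large $\kappa$, the intermediate components cannot persist together with the extreme ones.

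Section~\ref{sec:not} collects notation and known results. Section~\ref{sec:main} states the main theorem, and Section~\ref{sec:pre} treats two eigenvalues. The main theorem is proved in Section~\ref{sec:conv} and applied in Section~\ref{sec:spec}. Section~\ref{sec:fin} lists what remains open.

\subsection{Notation and auxiliary results}\label{sec:not}
We write $z_+=\max\{z,0\}$. The letters $c$ and $K$ denote positive constants that may change from line to line.

Let $A$ be a symmetric positive definite matrix with distinct eigenvalues $\lambda_1<\dots<\lambda_n$, and let $\kappa=\lambda_n/\lambda_1$. For $y\ne0$ and $\omega\in[0,2]$ put
\[
S_\omega y:=y-\omega\frac{\|y\|^2}{\langle Ay,y\rangle}Ay,\qquad |y|_A:=\langle A^{-1}y,y\rangle^{1/2}.
\]
The mapping $S_\omega$ does not change when $A$ is multiplied by a positive number. Expanding the square gives
\begin{equation}\label{eq:dec}
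|S_\omega y|_A^2=|y|_A^2-\omega(2-\omega)\frac{\|y\|^4}{\langle Ay,y\rangle}\le\Big(1-\frac{\omega(2-\omega)}{\kappa}\Big)|y|_A^2 .
\end{equation}
If $G(x)=Mx-b$ with $M$ onto and $A=MM^*$, then \eqref{eq:it} gives $G(x_{k+1})=S_{\omega_k}G(x_k)$, and $|G(x)|_A$ is the distance from $x$ to the solution set.

The \emph{weight} $q_i$ of $y$ is the squared norm of the projection of $y/\|y\|$ on the $i$th eigenspace. The vector $q$ lies in the unit simplex $\Delta\subset\R^n$. With $\bar\lambda=\sum_iq_i\lambda_i$, the weights of $S_\omega y$ are
\begin{equation}\label{eq:simplex}
q_i^+=\frac{q_i(1-\omega\lambda_i/\bar\lambda)^2}{N(q,\omega)^2},\qquad
N(q,\omega)^2:=\sum_iq_i(1-\omega\lambda_i/\bar\lambda)^2=\frac{\|S_\omega y\|^2}{\|y\|^2}\ge(1-\omega)^2 .
\end{equation}

\begin{proposition}[Akaike \cite{Akaike}; see also \cite{Forsythe,PWZ}]\label{pr:akaike}
Let $n\ge2$ and $q_1q_n>0$, and iterate \eqref{eq:simplex} with $\omega=1$. Then the even iterates converge, and so do the odd ones. In both limits the first and last weights are positive and all the others vanish.
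\end{proposition}

\begin{remark}\label{r:slow}
Exact steps are slow, by the following known argument. If $y_{k+1}=S_1y_k$, then $\langle y_{k+1},y_k\rangle=0$, and hence $\langle A^{-1}y_{k+2},y_k\rangle=|y_{k+1}|_A^2$. By the Cauchy--Schwarz inequality, $|y_{k+1}|_A/|y_k|_A$ is nondecreasing. If the weights of $y_0$ satisfy $\kappa q_1q_n>1$, the equality in \eqref{eq:dec} therefore gives $|y_k|_A^2\ge(1-1/(\kappa q_1q_n))^k|y_0|_A^2$ for all $k$.
\end{remark}

We use two standard facts from probability.
\begin{itemize}
\item[{\bf P1.}] Let $P$ be a Markov kernel on a compact metric space that preserves continuity of functions. Every stationary law is a mixture of ergodic ones. If a continuous function $\chi$ has negative integral for every stationary law, then $\max T^{-1}\sum_{l<T}P^l\chi<0$ for all large $T$.
\item[{\bf P2.}] Let $M_k$ be a martingale with $M_0=0$ and conditional variances of increments at most $K$. Then $M_k/k\to0$ almost surely. For $\epsilon>0$, the probability that $M_k>b+\epsilon k$ for some $k$ tends to $0$ as $b\to\infty$, at a rate depending only on $K$ and $\epsilon$.
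\end{itemize}
The last assertion of {\bf P1} holds because weak limits of the laws $T^{-1}\sum_{l<T}P^l(x_T,\cdot)$ are stationary. Both parts of {\bf P2} follow from Kolmogorov's inequality on dyadic blocks.

\section{The inexact Newton method with random residuals}\label{sec:main}
Let $\omega,\omega_0,\omega_1,\ldots$ be independent random variables with a common density $h$. The symbol $\E$ denotes expectation over $\omega$ alone. We consider the following conditions.
\begin{itemize}
\item[{\bf h1)}] $h$ vanishes outside $[0,2]$, and its restriction to $[0,2]$ is of class $C^2$.
\item[{\bf h2)}] $h(1)>0$.
\item[{\bf h3)}] For every stationary probability law $\nu$ of the Markov chain $u\mapsto|u-\omega(u+1/u)|$ on $(0,\infty)$, there is $c>0$ such that
\[
\int\E\log\big|1-\omega t(1+u^{-2})\big|\,d\nu(u)\le-ct(1-t),\qquad 0\le t\le1 .
\]
\end{itemize}
They concern the density only, and they are verified in Section~\ref{sec:spec}. If $G(x_k)=0$ for some $k$, the sequence \eqref{eq:it} is kept constant from then on.

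\begin{theorem}\label{th:main}
Let $h$ satisfy {\bf h1}--{\bf h3}. There is $c>0$, depending only on $h$, with the following property. Let $\X$ be a real Hilbert space, $\Omega\subseteq\X$ open, $G:\Omega\to\R^m$ continuously differentiable and $x_0\in\Omega$. Almost surely, if the sequence \eqref{eq:it} is well defined and converges to a regular zero $x_*$, then
\begin{equation}\label{eq:rate}
\limsup_{k\to\infty}\|x_k-x_*\|^{1/k}\le\exp\Big(-\frac{c}{\sqrt{\kappa(x_*)}}\Big).
\end{equation}
Moreover, let $\bar x$ be a regular zero. The probability that \eqref{eq:it} is well defined and converges to some regular zero
\begin{itemize}
\item[(i)] tends to $1$ as $x_0\to\bar x$;
\item[(ii)] equals $1$ for all $x_0$ near $\bar x$, if $h$ vanishes outside $[1-\theta,1+\theta]$ for some $\theta<1$;
\item[(iii)] equals $1$ for all $x_0$, if $\Omega=\X$ and $G$ is affine.
\end{itemize}
\end{theorem}

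From now on, every density satisfies {\bf h1}.

\subsection{Preliminary results}\label{sec:pre}
Suppose that $A$ has two eigenvalues, scaled to be $\delta$ and $1+\delta$, so that $\delta=1/(\kappa-1)$. Put $u=\sqrt{q_2/q_1}$ and $p=p(u):=u^2/(1+u^2)$. Then \eqref{eq:simplex} becomes the chain
\begin{equation}\label{eq:chain}
u\mapsto|v|,\qquad v:=u\,\frac{\delta+p-\omega(1+\delta)}{\delta+p-\omega\delta},
\end{equation}
on $(0,\infty)$. We also allow $\delta=0$, which gives the chain in {\bf h3}. Let $\St(h,\delta)$ be the set of its stationary probability laws.

\subsubsection{The scalar chain}
Put $w(s):=\E\log|1-\omega s|$. This function is continuous on $[0,\infty)$, with $w(0)=0$, $w(1)<0$ and $w(s)\to\infty$ as $s\to\infty$. For $\nu\in\St(h,\delta)$ define
\[
U(\lambda):=\int w\Big(\frac{\lambda}{\delta+p}\Big)d\nu,\qquad \Theta(z):=\int\log\Big|1+\frac zp\Big|\,d\nu .
\]
Thus $U(\lambda)$ is the mean logarithmic growth of a negligibly small component with eigenvalue $\lambda$. Condition {\bf h3} says that $U(t)\le-ct(1-t)$ when $\delta=0$.

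\begin{lemma}\label{l:apriori}
There are $\delta_0\in(0,1/2]$ and $K$, depending only on a bound for $\|h\|_{C^2[0,2]}$, such that, for $0\le\delta\le\delta_0$ and $\nu\in\St(h,\delta)$,
\[
\int(u^{3/4}+u^{-3/4})\,d\nu\le K,\qquad \nu\{p\in J\}\le K|J|^{3/16}\quad\text{for every interval }J.
\]
\end{lemma}
\begin{proof}
Put $s=3/4$. Since $h$ is bounded, $\E|\omega-t|^{-s}\le K$ for all $t$, and $\E|1-\omega t|^{-s}\le K$ for $t\in[0,1]$. We have $|\delta+p-\omega\delta|\le\delta+p$ and $(\delta+p)/u\le1/2+\delta/u$. Hence \eqref{eq:chain} gives
\[
\E|v|^{-s}\le K+K\delta^su^{-s},\qquad \E|v|^s\le K(u/p)^s\le K(u^s+u^{-s}).
\]
For large $u$ and small $\delta$, the ratio $|v|/u$ is uniformly close to $|1-\omega|$, and $\E|1-\omega|^s\le1-2c$. So $\E|v|^s\le(1-c)u^s+K+Ku^{-s}$ for all $u$.

It follows that $W(u)=u^s+K'u^{-s}$ satisfies $\E W(|v|)\le(1-c)W(u)+K$, if $K'$ is large and $\delta_0$ is small. By stationarity,
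\[
\int\min\{W,L\}\,d\nu\le\int\min\{(1-c)^kW+K/c,\,L\}\,d\nu
\]
for all $k$ and $L$. Letting $k\to\infty$ and then $L\to\infty$ proves the first bound.

Next,
\[
\Big|\frac{\partial\log|v|}{\partial\omega}\Big|=\frac{\delta+p}{|\delta+p-\omega(1+\delta)|\,|\delta+p-\omega\delta|}\ge\frac13,
\]
and $|v|$ takes each value at most twice. So $\log u$ has a bounded density under $\nu$, and the density of $p$ is at most $K/(p(1-p))$. If $|J|=\eta\le1$, the set where $\min\{p,1-p\}<\sqrt\eta$ has mass at most $K\eta^{3/16}$ by the first bound. The rest of $J$ has mass at most $K\sqrt\eta$.
\end{proof}

By Lemma~\ref{l:apriori}, the functions $\log|1+z/p|$ with $|z|\le5$ are uniformly bounded in $L^{10}(\nu)$, and $\Theta$ is continuous. Also $\log u$ is integrable. Taking logarithms in \eqref{eq:chain} and using stationarity gives the first identity below, and Fubini's theorem gives the second:
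\begin{equation}\label{eq:U}
U(1+\delta)=U(\delta),\qquad U(\lambda)=\E\,\Theta(\delta-\omega\lambda)-\Theta(\delta).
\end{equation}
Substituting $s=\omega\lambda$ in the expectation and differentiating, we see that $U$ is $C^1$ for $\lambda>0$, with
\begin{equation}\label{eq:dU}
\lambda U'(\lambda)=2h(2)\Theta(\delta-2\lambda)-\int_0^2\Theta(\delta-t\lambda)\,(th(t))'\,dt .
\end{equation}

\subsubsection{Relationships between the scalar chain and its limit}
The rate $U(\delta)$ will turn out to be of order $\sqrt\delta$. We therefore need to compare the chain with its limit up to an error $o(\sqrt\delta)$.

\begin{lemma}\label{l:pert}
Let $h_j\to h$ in $C^2[0,2]$, $0\le\delta_j\to0$ and $\nu_j\in\St(h_j,\delta_j)$. Along a subsequence, $\nu_j$ converges weakly to some $\nu\in\St(h,0)$, and the corresponding functions satisfy
\begin{align}
\Theta_j(z)&=\Theta(z)+o\big(|z|+\sqrt{\delta_j}\big)&&\text{as $j\to\infty$, uniformly for }-5\le z\le\delta_j,\label{eq:pert}\\
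\Theta(z)&=a\sqrt{z_+}+O(|z|)&&\text{for }|z|\le5,\quad\text{where }a:=2\pi\int h(p)\frac pu\,d\nu.\label{eq:sqrt}
\end{align}
If {\bf h2} holds, then $a>0$.
\end{lemma}
\begin{proof}
By Lemma~\ref{l:apriori} the laws $\nu_j$ are tight in $(0,\infty)$. The kernels, applied to a continuous function with compact support, converge locally uniformly. So a subsequence has a limit $\nu\in\St(h,0)$. Truncating the logarithms and using the second bound of Lemma~\ref{l:apriori}, we get $\Theta_j\to\Theta$ uniformly on $[-5,5]$. It remains to study small $z$.

Put $\sigma=z/(1+z)$ and $L_\sigma(v)=\log|1+\sigma/v^2|$. Then $\log|1+z/p|=\log(1+z)+L_\sigma(u)$. Direct integration and scaling give, for every $b>0$,
\begin{equation}\label{eq:L}
\int_0^\infty L_\sigma=\pi\sqrt{\sigma_+},\qquad
\int_b^\infty|L_\sigma|\le K\min\Big\{\frac{|\sigma|}b,\sqrt{|\sigma|}\Big\},\qquad
\int_0^bv^2|L_\sigma|\,dv\le K|\sigma|b .
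\end{equation}
Fix $b\le1/4$ and let $|z|\le b^2/4$. Write $\delta=\delta_j$ and $r=\delta^{3/4}$. By stationarity,
\[
\int_{u<b}L_\sigma\,d\nu_j=\int\E\big[L_\sigma(v)\mathbf 1_{|v|<b}\big]\,d\nu_j(u).
\]
By H\"older's inequality, the points $u<r$ contribute to the right side at most $K\nu_j\{u<r\}^{9/10}\le K\delta^{81/160}$ in absolute value.

Let $u\ge r$, and put $\alpha=(\delta+p)/u$ and $D(v)=1+\delta-\delta v/u$. Solving \eqref{eq:chain} for $\omega$ shows that the conditional density of $v$ is
\[
f_u(v)=\frac{\alpha}{D(v)^2}\,h_j\Big(\frac{\alpha(u-v)}{D(v)}\Big).
\]
Here $\delta/u\le\delta^{1/4}$, $\alpha u\le1+\delta$, and $\alpha\le1$ for large $j$. For $|v|\le1/4$ and large $j$, the argument of $h_j$ is less than $2$, and it is nonnegative exactly when $v\le u$. Hence $f_u\le K\alpha$ on $[-1/4,1/4]$, and $|f_u''|\le K$ on $[-1/4,\min\{u,1/4\}]$. Since $\alpha\le u+\delta/u$,
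\[
|f_u(v)+f_u(-v)-2f_u(0)|\le Kv^2+K(u+\delta/u)\mathbf 1_{v>u},\qquad 0<v\le b .
\]
With \eqref{eq:L}, this yields
\[
\Big|\E\big[L_\sigma(v)\mathbf 1_{|v|<b}\big]-2f_u(0)\int_0^bL_\sigma\Big|\le K|\sigma|\,(b+\mathbf 1_{u<b})+K\delta/u .
\]
We integrate over $u\ge r$, using $\nu_j\{u<b\}\le Kb^{3/4}$ and $\int_{u\ge r}(\delta/u)\,d\nu_j\le K\delta^{13/16}$. On $[b,\infty)$ we use $L_\sigma(v)=\sigma/v^2+O(\sigma^2/v^4)$. The result is
\begin{equation}\label{eq:exp}
\Theta_j(z)=a_j\sqrt{\sigma_+}+B_j(b)\sigma+O\big(|\sigma|b^{3/4}+\sigma^2b^{-4}+\delta_j^{81/160}\big),
\end{equation}
with a constant independent of $j$ and $b$, where
\[
a_j=2\pi\int_{u\ge r}f_u(0)\,d\nu_j,\qquad B_j(b)=1+\int_{u\ge b}u^{-2}\,d\nu_j-\frac{a_j}{\pi b}.
\]
The same expansion holds for $\Theta$, with $\delta=0$ and coefficients $a$ and $B(b)$. Since $\Theta$ is bounded on $[-5,5]$, this proves \eqref{eq:sqrt}.

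Uniformly for $u\ge r$ we have $f_u(0)=h(p)p/u+o(1)$. Thus $a_j\to a$, and $B_j(b)\to B(b)$ because $\nu$ has no atoms. Subtract the two expansions, and note that $\sigma_+\le\delta_j$ for $z\le\delta_j$. Given $\eta>0$, choose $b$ with $b^{3/4}\le\eta$, and then $z_0\le b^2/4$ with $z_0b^{-4}\le\eta$. For large $j$,
\[
|\Theta_j(z)-\Theta(z)|\le K\eta\big(|z|+\sqrt{\delta_j}\big),\qquad -z_0\le z\le\delta_j .
\]
On $[-5,-z_0]$ the same bound follows from uniform convergence. This proves \eqref{eq:pert}.

Finally, assume {\bf h2}. Then $1$ and some $1+\xi>1$ belong to the support of $h$. For $\delta=0$, the step with $\omega=1$ sends $u$ to $1/u$. The step with $\omega=1+\xi$ sends $1/u$ to a number at least $(1+\xi)u$. Both steps preserve the support of $\nu$, which is therefore unbounded. It thus contains points with $h(p)>0$, and $a>0$.
\end{proof}

Define $\Gamma(s):=\E\sqrt{(1-\omega s)_+}-1$. This function is nonincreasing, and it is $C^1$ on $(0,\infty)$ by the computation that gave \eqref{eq:dU}. Under {\bf h2}, some compact subinterval of $(0,1)$ has positive probability, so $\Gamma(1)<0$ and $\Gamma'(1)<0$.

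\begin{proposition}\label{pr:two}
Let $h$ satisfy {\bf h1}--{\bf h3}. There are $\delta_1,c>0$ such that, for $0<\delta\le\delta_1$ and $\nu\in\St(h,\delta)$,
\begin{itemize}
\item[(i)] $U(\delta)\le-c\sqrt\delta$;
\item[(ii)] $U(\lambda)>U(\delta)$ for $0<\lambda<\delta$;
\item[(iii)] $U(\lambda)<U(\delta)$ for $\delta<\lambda<1+\delta$.
\end{itemize}
\end{proposition}
\begin{proof}
Take any positive $\delta_j\to0$ and $\nu_j\in\St(h,\delta_j)$, and pass to the subsequence in Lemma~\ref{l:pert}. Let $U_j$ and $U_\infty$ be the functions associated with $\nu_j$ and with the limit law. It suffices to show that $U_j(\delta_j)/\sqrt{\delta_j}$ has a negative limit, and that (ii) and (iii) hold for large $j$. Write $\delta=\delta_j$.

By \eqref{eq:U}, \eqref{eq:pert} and \eqref{eq:sqrt},
\begin{equation}\label{eq:scale}
U_j(\delta s)/\sqrt\delta\longrightarrow a\Gamma(s),
\end{equation}
uniformly for $s\in[0,2]$. By \eqref{eq:dU}, the derivatives converge uniformly on $[1/2,2]$. The case $s=1$ gives (i). Since $a\Gamma'(1)<0$, there is $\eta\in(0,1/2)$ such that $\Gamma'<0$ on $[1-\eta,1+\eta]$ and, for large $j$, the function $U_j$ is strictly decreasing on $[(1-\eta)\delta,(1+\eta)\delta]$. Together with \eqref{eq:scale} on $[0,1-\eta]$, this proves (ii). It also proves (iii) for $\lambda\le(1+\eta)\delta$.

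By \eqref{eq:dU}, $U_j'\to U_\infty'$ uniformly near $1$. As $U_\infty(1)=0$, condition {\bf h3} gives $U_\infty'(1)>0$. After decreasing $\eta$, the function $U_j$ is strictly increasing on $[1-\eta,1+\delta]$ for large $j$. Since $U_j(1+\delta)=U_j(\delta)$, (iii) holds for $\lambda\ge1-\eta$.

Let now $(1+\eta)\delta\le\lambda\le1-\eta$. Write $\Theta(z)=a\sqrt{z_+}+\widetilde\Theta(z)$, where $|\widetilde\Theta(z)|\le K|z|$. Since $h$ has bounded variation on $\R$,
\[
\big|\E\,\widetilde\Theta(\delta-\omega\lambda)-\E\,\widetilde\Theta(-\omega\lambda)\big|
\le K\lambda\int|h(t+\delta/\lambda)-h(t)|\,dt\le K\delta .
\]
Moreover $\E\,\widetilde\Theta(-\omega\lambda)=U_\infty(\lambda)$. Hence \eqref{eq:U} and \eqref{eq:pert} give, uniformly in this range,
\[
U_j(\lambda)=U_\infty(\lambda)+a\sqrt\delta\,\Gamma(\lambda/\delta)+o(\lambda+\sqrt\delta).
\]
By {\bf h3} and \eqref{eq:scale},
\[
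U_j(\lambda)-U_j(\delta)\le-c\eta\lambda-a\big(\Gamma(1)-\Gamma(1+\eta)\big)\sqrt\delta+o(\lambda+\sqrt\delta),
\]
which is negative for large $j$.
\end{proof}

\section{Convergence analysis}\label{sec:conv}
In this section $h$ satisfies {\bf h1}--{\bf h3}. We bound the rate through the stationary laws of the normalized iteration, as Furstenberg and Kifer \cite{FK} do for random matrix products. To exclude stationary laws with three or more components, we use the averaged Lyapunov functions of stochastic persistence theory; see \cite{BS}.

\subsection{The normalized iteration}
Let $P$ be the kernel of the chain \eqref{eq:simplex} on $\Delta$, and let $q(k)$ be its state at time $k$. For $\omega\ne1$ the step is continuous in $q$, so $P$ preserves continuity. Define the continuous functions
\[
\Lambda(q):=\E\log N(q,\omega),\qquad \varphi_i(q):=w(\lambda_i/\bar\lambda)-\Lambda(q).
\]
They are the conditional means of the increments of $\log\|y\|$ and of $\frac12\log q_i$, respectively. For fixed $A$, these increments have bounded conditional variances.

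A zero weight remains zero, and almost surely a positive weight remains positive. So every ergodic stationary law $\mu$ is carried by one open face $\{q:q_i>0\iff i\in I\}$. We call $I$ its \emph{index set}, and put $\kappa_I=\lambda_{\max I}/\lambda_{\min I}$. For $i\in I$, the quotient $k^{-1}\log q_i(k)$ tends to $2\int\varphi_i\,d\mu$ by the ergodic theorem. By stationarity it also tends to $0$ in probability. Therefore
\begin{equation}\label{eq:zero}
\int\varphi_i\,d\mu=0,\qquad i\in I .
\end{equation}
Fix $\kappa_0\ge1+1/\delta_1$ such that $w(s)>w(1)$ and $w(1/s)>w(1)$ for all $s\ge\kappa_0$. This number depends only on $h$.

\begin{lemma}\label{l:trap}
If the index set $I$ of an ergodic stationary law satisfies $\kappa_I\ge\kappa_0$, then $I$ has exactly two elements.
\end{lemma}
\begin{proof}
Discarding the other eigenspaces, assume that $I=\{1,\dots,n\}$, and suppose that $n\ge3$. In this proof $i$ ranges over $2,\dots,n-1$. Let $\Delta_0$ be the closed edge on which all the $q_i$ vanish. For $L>0$ put
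\[
Y_i:=\tfrac12\log q_i-\tfrac L2\log(q_1q_n),\qquad \chi_i:=\varphi_i-L(\varphi_1+\varphi_n).
\]
Then $Y_i\ge\frac12\log q_i$, and $\chi_i$ is the conditional mean increment of $Y_i$.

For a stationary law on the open edge, \eqref{eq:zero} and Proposition~\ref{pr:two}(iii) show that $\chi_i$ has negative integral. At the two vertices of $\Delta_0$, the function $\varphi_1+\varphi_n$ takes the positive values $w(\kappa_I)-w(1)$ and $w(1/\kappa_I)-w(1)$. Fix $L$ so large that every $\chi_i$ is negative at both vertices. Then every $\chi_i$ has negative integral for all stationary laws on $\Delta_0$.

By {\bf P1} and continuity, there are $T$ and $\epsilon,\eta>0$ such that $T^{-1}\sum_{l<T}P^l\chi_i\le-2\epsilon$ on the set $V=\{q:q_i\le\eta\text{ for all }i\}$. The bounded functions $g_i=T^{-1}\sum_{l<T}(T-1-l)P^l\chi_i$ satisfy
\[
\chi_i+Pg_i-g_i=T^{-1}\sum_{l<T}P^l\chi_i .
\]
So $Y_i+g_i$ has conditional mean increment at most $-2\epsilon$ on $V$. By {\bf P2} there is $b$, independent of the starting point, such that with probability at least $1/2$ the martingale parts of all these processes stay below $b+\epsilon k$ for all $k$. On that event,
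\[
Y_i(k)\le Y_i(0)+b+2\max|g_i|-\epsilon k
\]
up to and including the first exit time from $V$. If all $Y_i(0)$ are below a suitable constant $-b'$, this inequality rules out an exit. Then $q_i(k)\to0$ for all $i$.

The condition $Y_i<-b'$ reads $q_i<e^{-2b'}(q_1q_n)^L$. By Proposition~\ref{pr:akaike}, from any point of the open face, finitely many steps with $\omega=1$ lead to a point where it holds for all $i$. These steps avoid the vertices, so they depend continuously on the values of $\omega$. By {\bf h2}, the random chain reaches the same open set with positive probability.

Thus $q_2(k)\to0$ with positive probability from every point of the open face. But under the given ergodic law, the time average of $q_2(k)$ almost surely has a positive limit. This is a contradiction.
\end{proof}

\begin{proposition}\label{pr:stat}
There is $c>0$, depending only on $h$, such that $\int\Lambda\,d\mu\le-c/\sqrt\kappa$ for every $A$ and every stationary law $\mu$ on $\Delta$.
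\end{proposition}
\begin{proof}
We may assume that $\mu$ is ergodic, with index set $I$. If $\kappa_I\ge\kappa_0$, then by Lemma~\ref{l:trap} the law $\mu$ corresponds to an element of $\St(h,\delta)$, with $\delta=1/(\kappa_I-1)\ge1/\kappa$. By \eqref{eq:zero} and Proposition~\ref{pr:two}(i), $\int\Lambda\,d\mu=U(\delta)\le-c/\sqrt\kappa$.

Let $\kappa_I<\kappa_0$. By the ergodic theorem, $\int\Lambda\,d\mu$ is the almost sure limit of $k^{-1}\log\|y_k\|$ for the stationary iteration $y_{k+1}=S_{\omega_k}y_k$. Applying \eqref{eq:dec} on the eigenspaces indexed by $I$ gives
\begin{equation}\label{eq:c0}
\int\Lambda\,d\mu\le-c_0,\qquad c_0:=\frac{\E[\omega(2-\omega)]}{2\kappa_0}>0 .
\end{equation}
Since $\kappa\ge1$, the proposition follows.
\end{proof}

\subsection{Proof of the main theorem}
The limit $x_*$ may be random, so the matrix in the next result is allowed to depend on the outcome.

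\begin{theorem}\label{th:rec}
Let $y_k\in\R^m$ be a measurable function of $\omega_0,\dots,\omega_{k-1}$, and let $c$ be as in Proposition~\ref{pr:stat}. Almost surely, the following holds for every symmetric positive definite $A$, with condition number $\kappa$: if $y_k\ne0$ for all $k$ and $y_{k+1}=S_{\omega_k}y_k+o(\|y_k\|)$, then
\[
\limsup_{k\to\infty}k^{-1}\log\|y_k\|\le-c/\sqrt\kappa .
\]
\end{theorem}
\begin{proof}
Put $z_k=y_k/\|y_k\|$, using a fixed unit vector when $y_k=0$. Apply {\bf P2} to the martingales with increments $\psi(z_k,\omega_k)-\E\psi(z_k,\omega)$, for $\psi$ in a countable dense set of continuous functions. Almost surely, every weak limit of the empirical laws of $(z_k,\omega_k)$ is then the product of a law $\tilde\mu$ on the sphere and the law of $\omega$. This event does not involve $A$.

Fix an outcome in this event and a matrix $A$ as in the statement. Choose a subsequence along which the upper limit is attained and the empirical laws converge.

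Let $\eta>0$. If $|\omega_k-1|\ge\eta$, then $\|S_{\omega_k}z_k\|\ge\eta$. Along these indices, $z_{k+1}-S_{\omega_k}z_k/\|S_{\omega_k}z_k\|\to0$. The other indices have frequency $O(\eta)$. The sequences $z_k$ and $z_{k+1}$ have the same limiting empirical law. Letting $\eta\to0$, we conclude that $\tilde\mu$ is stationary for the chain $z\mapsto S_\omega z/\|S_\omega z\|$. Its image $\mu$ in $\Delta$ is stationary for $P$.

For every $\eta>0$ and all large $k$, we have $\|y_{k+1}\|/\|y_k\|\le\|S_{\omega_k}z_k\|+\eta$. So the upper limit is at most $\int\E\log(N+\eta)\,d\mu$. Let $\eta\to0$ and apply Proposition~\ref{pr:stat}.
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{th:main}}]
Put $y_k=G(x_k)$, and $y_k=0$ if $x_k$ is undefined. Suppose that $x_k$ converges to a regular zero $x_*$. We may assume that $y_k\ne0$ for all $k$. For large $k$, \eqref{eq:it} gives $\|x_{k+1}-x_k\|\le K\|y_k\|$. With $A=G'(x_*)G'(x_*)^*$, continuity of $G'$ gives
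\[
y_{k+1}=y_k+G'(x_*)(x_{k+1}-x_k)+o(\|y_k\|)=S_{\omega_k}y_k+o(\|y_k\|).
\]
Since $\|x_k-x_*\|\le K\sum_{l\ge k}\|y_l\|$, Theorem~\ref{th:rec} yields \eqref{eq:rate}.

For the remaining assertions, let $A=G'(\bar x)G'(\bar x)^*$ and
\[
\tau(\omega)=\sqrt{1-\omega(2-\omega)/\kappa(\bar x)}+\eta .
\]
Choose $\eta>0$ so that $\E\log\tau<0$. In case (ii), require also that $\max\tau<1$ on the support of $h$. By \eqref{eq:dec} and continuity of $G'$, there is a closed ball in $\Omega$, with center $\bar x$ and radius $R$, on which $G'$ is onto and which has the following properties. A step $d$ from a point $x$ of the ball satisfies $\|d\|\le K|G(x)|_A$. If $x+d$ is also in the ball, then $|G(x+d)|_A\le\tau(\omega)|G(x)|_A$.

The sum $Z=\sum_{k\ge0}\prod_{l<k}\tau(\omega_l)$ is almost surely finite, and it is bounded in case (ii). Suppose that $\|x_0-\bar x\|+KZ|G(x_0)|_A<R$. By induction the iterates stay in the ball, the steps are summable, and $G(x_k)\to0$. This proves (i) and (ii). In case (iii) the argument applies with $R=\infty$.
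\end{proof}

\section{Special cases}\label{sec:spec}
We now verify the conditions for two kinds of residuals, and then turn to steepest descent.

\subsection{Uniformly distributed residuals}
Here $r_k/F(x_k)$ is uniform on $[-1,1]$. Thus $\theta=1$, and almost surely every forcing term $|\omega_k-1|$ is less than $1$.

\begin{theorem}\label{th:unif}
The uniform density on $[0,2]$ satisfies {\bf h1}--{\bf h3}. For this density, Theorem~\ref{th:main} therefore holds with an absolute constant $c>0$.
\end{theorem}
\begin{proof}
Only {\bf h3} needs proof. For $\delta=0$, the variable $v$ is uniform on $[-u-2/u,\,u]$. So any $\nu\in\St(h,0)$ has a continuous density $\varrho$, with $\varrho(0)>0$ and
\begin{equation}\label{eq:rho}
\varrho(v)=\int_0^\infty\frac{u\,\varrho(u)}{2(1+u^2)}\big(\mathbf 1_{v<u}+\mathbf 1_{v<u+2/u}\big)\,du,\qquad v\ge0 .
\end{equation}
Since $u+2/u\ge2\sqrt2$, on $[0,2\sqrt2]$ this gives $\varrho'=-v\varrho/(2(1+v^2))$. Put $Q(v)=(1+v^2)\varrho(v)/\varrho(0)$. Then
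\[
Q(v)=(1+v^2)^{3/4},\qquad 0\le v\le2\sqrt2 .
\]
Let $Q_*$ be the infimum of $Q$ on $[2\sqrt2,\infty)$. For $v$ in that interval, let $b\in(0,\sqrt2]$ solve $b+2/b=v$. Keeping only $u>v$ and $u<b$ in \eqref{eq:rho}, we obtain
\[
\frac{\varrho(v)}{\varrho(0)}\ge\frac{Q_*}{2(1+v^2)}+1-(1+b^2)^{-1/4}\ge\frac{Q_*}{2(1+v^2)}+\frac{b^2}{4(1+b^2)} .
\]
As $1+v^2=(1+b^2)(4+b^2)/b^2$, it follows that $Q(v)\ge Q_*/2+1$. Hence $Q_*\ge2>2^{3/4}=Q(1)$.

Let $0<t\le1$, and define $v_t\le1$ by $p(v_t)=t/2$. Under the Cauchy law, $p(v)$ has the arcsine law, whose logarithmic potential is constant on $[0,1]$. Therefore $\int_0^\infty\log|1-t/p(v)|\,(1+v^2)^{-1}dv=0$, and
\[
\Theta(-t)=\varrho(0)\int_0^\infty\big(Q(v)-Q(v_t)\big)\log\Big|1-\frac t{p(v)}\Big|\,\frac{dv}{1+v^2}.
\]
The two factors change sign at $v_t$ in opposite directions, so the integrand is nonpositive. For $v\ge2\sqrt2$, the first factor is at least $2-2^{3/4}$, and $|1-t/p|\le\max\{1-t,1/8\}\le e^{-t}$. Thus $\Theta(-t)\le-ct$ on $[0,1]$.

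By \eqref{eq:U}, $tU(t)=\int_0^t\Theta(-2s)\,ds$. Hence $U(t)\le-ct$ on $[0,1/2]$. The function $s\mapsto\Theta(-s)$ increases for $s\ge1$, so $tU(t)$ is convex on $[1/2,1]$. It is at most $-c/4$ at $t=1/2$, and it vanishes at $t=1$. So $tU(t)\le-c(1-t)/2$ on $[1/2,1]$, and {\bf h3} follows.
\end{proof}

The next theorem is a random counterpart of Akaike's theorem. It shows that the order in \eqref{eq:rate} is exact in every dimension $m\ge2$.

\begin{theorem}\label{th:exact}
Let $h$ be uniform on $[0,2]$. There are an absolute constant $\kappa_1$ and a function $\rho:[\kappa_1,\infty)\to(0,\infty)$ with the following property. Let $A$ have condition number $\kappa\ge\kappa_1$, let $y_0$ have nonzero components in both extreme eigenspaces, and let $y_{k+1}=S_{\omega_k}y_k$. Then, almost surely, $\|y_k\|^{1/k}\to e^{-\rho(\kappa)}$. Moreover, $\St(h,0)$ has exactly one element $\nu$, and
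\[
\lim_{\kappa\to\infty}\sqrt\kappa\,\rho(\kappa)=c_*:=\frac{2\pi}3\int\frac u{1+u^2}\,d\nu>0 .
\]
If $G(x)=Mx-b$ with $M$ onto, and $A=MM^*$ and $y_0=G(x_0)$ satisfy these assumptions, then $\|x_k-x_*\|^{1/k}\to e^{-\rho(\kappa)}$ almost surely.
\end{theorem}
\begin{proof}
As $\omega$ runs over $(0,(\delta+p)/(1+\delta))$, the variable $v$ in \eqref{eq:chain} runs over $(0,u)$. So every element of $\St(h,\delta)$ has a density that is positive almost everywhere on some interval $(0,r)$. Distinct ergodic laws are mutually singular. Hence $\St(h,\delta)$ has at most one element.

By {\bf P2}, almost surely every weak limit $\mu$ of the empirical laws of $q(k)$ is stationary, and $k^{-1}\log\|y_k\|\to\int\Lambda\,d\mu$ along the corresponding subsequence. Since $q_1(k),q_n(k)\le1$, {\bf P2} also gives
\begin{equation}\label{eq:inv}
\int\varphi_1\,d\mu\le0,\qquad\int\varphi_n\,d\mu\le0 .
\end{equation}

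Let $\mu'$ be an ergodic stationary law with index set $I$. The number $w(s)$ is the average of $\log|1-t|$ over $[0,2s]$, so $w$ is strictly increasing on $[1,\infty)$. If $n\notin I$, then \eqref{eq:zero} for $i=\max I$ therefore gives $\int\varphi_n\,d\mu'>0$. If $n\in I$, this integral is zero. By \eqref{eq:inv}, almost all ergodic components of $\mu$ have $n\in I$.

Suppose next that $n\in I$ and $1\notin I$. If $\kappa_I\ge\kappa_0$, then Lemma~\ref{l:trap} and Proposition~\ref{pr:two}(ii) give $\int\varphi_1\,d\mu'>0$. If $\kappa_I<\kappa_0$, then $\lambda_1/\bar\lambda\le\kappa_0/\kappa$ on the face. Choose $\kappa_1\ge\kappa_0$ so that $w>-c_0/2$ on $[0,\kappa_0/\kappa_1]$. Then \eqref{eq:c0} again gives $\int\varphi_1\,d\mu'>0$.

By \eqref{eq:inv}, almost all components of $\mu$ thus have both $1$ and $n$ in their index set. By Lemma~\ref{l:trap}, that set is $\{1,n\}$. Consequently $\mu$ is the unique element of $\St(h,\delta)$, where $\delta=1/(\kappa-1)$. It follows that $k^{-1}\log\|y_k\|\to U(\delta)=:-\rho(\kappa)$.

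By Lemma~\ref{l:pert}, $\St(h,0)$ is nonempty. Since it has only one element, \eqref{eq:scale} gives $U(\delta)/\sqrt\delta\to a\Gamma(1)$ as $\delta\to0$. Here $\Gamma(1)=-2/3$ and $a=\pi\int u/(1+u^2)\,d\nu$. Finally, in the affine case $x_k-x_*$ lies in the range of $M^*$, so $\|x_k-x_*\|=|y_k|_A$.
\end{proof}

\subsection{Residuals within an arbitrarily small tolerance}
\begin{theorem}\label{th:small}
For every $\theta\in(0,1)$ there is a density that vanishes outside $[1-\theta,1+\theta]$ and satisfies {\bf h1}--{\bf h3}. With this density, $|r_k|\le\theta F(x_k)$ for all $k$. From every point close enough to a regular zero, the sequence \eqref{eq:it} then almost surely converges to a regular zero and satisfies \eqref{eq:rate}, with $c$ depending only on $\theta$.
\end{theorem}
\begin{proof}
We first find a density $h_0$ that satisfies {\bf h1} and {\bf h3}. For $\omega=1+\xi$ with $\xi>0$, the chain in {\bf h3} acts on $s=\log u$ by
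\[
T_\xi(s)=\log\big(\xi e^s+(1+\xi)e^{-s}\big),\qquad |T_\xi'|<1 .
\]
Let $\xi_0=\theta/2$. The mapping $T_{\xi_0}$ has a fixed point $s_*$, at which $p=(1+\xi_0)/2$. Choose $\eta>0$ so that $\gamma:=\omega/p\in[3/2,5/2]$ whenever $|s-s_*|\le\eta$ and $|\xi-\xi_0|\le\eta$. Since $|T_{\xi_0}'|<1$, there is $\epsilon>0$ with
\[
|T_{\xi_0}(s)-s_*|\le\max\{|s-s_*|,\eta\}-2\epsilon,\qquad s\in\R .
\]
Also $|T_\xi-T_{\xi_0}|\le|\log(\xi/\xi_0)|$ on $\R$. Let $h_0$ be a smooth density whose support lies in $(1,1+\theta)$, so close to $1+\xi_0$ that $|\xi-\xi_0|\le\eta$ and $|\log(\xi/\xi_0)|\le\epsilon$ there. Then every orbit enters $[s_*-\eta,s_*+\eta]$ and stays there. Every stationary law is carried by this interval.

For such a law, $U(t)$ is an average of $\log|1-\gamma t|$ with $\gamma\in[3/2,5/2]$. So $U(t)\le-3t/2$ on $[0,2/5]$, $U\le\log(7/8)$ on $[2/5,3/4]$, and $U'\ge1$ on $[3/4,1]$. Since $U(1)=0$ by \eqref{eq:U}, the density $h_0$ satisfies {\bf h3}.

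Let $\tilde h$ be a smooth density supported in $[1-\theta,1+\theta]$, with $\tilde h(1)>0$. The densities $h_j=(1-1/j)h_0+\tilde h/j$ satisfy {\bf h1} and {\bf h2}. Suppose that {\bf h3} fails for every $h_j$, with a law $\nu_j\in\St(h_j,0)$. Apply Lemma~\ref{l:pert} with $\delta_j=0$. Along a subsequence, $U_j(t)=U(t)+o(t)$ uniformly on $[0,1]$, where $U$ belongs to a law in $\St(h_0,0)$. By \eqref{eq:dU}, $U_j'\to U'$ uniformly on $[3/4,1]$, and $U_j(1)=0$. Hence $U_j(t)\le-ct(1-t)$ for large $j$, a contradiction.

So some $h_j$ satisfies all three conditions. The other assertions follow from Theorem~\ref{th:main}.
\end{proof}

\begin{remark}
The function $\|G\|$ is not differentiable at regular zeros, but $F=\|G\|^\beta$ is continuously differentiable for $\beta>1$. For this $F$, the step \eqref{eq:inm} with $r_k=(\beta\omega_k-1)F(x_k)$ is again \eqref{eq:it}. So, for $1<\beta<2$, the same acceleration is available within every tolerance $\theta\in(\beta-1,1)$.
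\end{remark}

\subsection{Randomly relaxed steepest descent}
\begin{corollary}
Let $f:\R^m\to\R$ be strongly convex and of class $C^2$, with minimizer $x_*$, and let $\kappa$ be the condition number of $A=\nabla^2f(x_*)$. Let
\[
x_{k+1}=x_k-\omega_kt_k\nabla f(x_k),\qquad t_k\in\argmin_{t\ge0}f(x_k-t\nabla f(x_k)),
\]
with $\omega_k$ independent and uniform on $[0,2]$. Almost surely, if $x_k\to x_*$, then $\limsup\|x_k-x_*\|^{1/k}\le\exp(-c/\sqrt\kappa)$, with an absolute constant $c>0$.

If $f$ is quadratic, then $x_k\to x_*$ almost surely from every starting point. If in addition $\kappa\ge\kappa_1$ and $\nabla f(x_0)$ has nonzero components in both extreme eigenspaces, then $\|x_k-x_*\|^{1/k}\to e^{-\rho(\kappa)}$ almost surely.
\end{corollary}
\begin{proof}
Put $y_k=\nabla f(x_k)$, which we may assume is nonzero for all $k$. By strong convexity, $t_k$ is bounded. If $x_k\to x_*$, the optimality of $t_k$ gives $0=\|y_k\|^2-t_k\langle Ay_k,y_k\rangle+o(\|y_k\|^2)$. Hence $y_{k+1}=S_{\omega_k}y_k+o(\|y_k\|)$. Since $\|y_k\|$ is comparable to $\|x_k-x_*\|$, Theorems~\ref{th:rec} and~\ref{th:unif} apply. For quadratic $f$ the error term vanishes, and the remaining assertions follow from \eqref{eq:dec} and Theorem~\ref{th:exact}.
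\end{proof}

\section{Final remarks}\label{sec:fin}
For the inequality \eqref{eq:norm}, suitable random residuals reduce the asymptotic number of Newton iterations per digit from order $\kappa$ to order $\sqrt\kappa$. Three questions remain open.

First, the constant in \eqref{eq:rate} does not depend on the dimension, but the proof gives no bound on the time needed to reach this rate. That time may depend on the dimension and on the whole spectrum.

Second, we have not decided which laws accelerate. In particular, the uniform law on $[1-\theta,1+\theta]$ with $\theta<1$ is not covered. Laws carried by $[0,1]$, which arise for $F=\|G\|^2$, form a borderline case. For $0<\omega<1$, the mapping $u\mapsto(1-\omega)u-\omega/u$ preserves the upper half-plane and fixes the imaginary unit, so it preserves the Cauchy law. For that law $U$ vanishes on $[0,1]$, and {\bf h3} fails.

Third, a general cone inclusion $G(x)\in C$ can be written as $\operatorname{dist}(G(x),C)\le0$. We have treated $C=\{0\}$. For other cones the active constraints can change during the long steps, and it would be interesting to know whether the acceleration survives.

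\end{document}
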